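# Scanning with the Modified M Test: A Phase Transition at Five Replicates for Stationary Processes under Non-normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified $M$ test of Qayed and Han can be applied to any block of coordinates. We find the limiting null distribution of its maximum over all blocks when the number $n$ of replicates is fixed and the dimension $p$ tends to infinity. For non-normal linear processes there are three regimes. With $n\le4$, the limit is a Gumbel law shifted by a functional of Brownian self-intersections; for $n\le3$ we prove this for two populations. With $n=5$, it is an explicit Gumbel law. Both limits are distribution-free. With $n\ge6$, the growth rate changes and the limit depends on the law of the data.

## 1 Introduction

Physiological monitoring, speech analysis and genomics produce very long records, often with few replicates per group. When the variability of several groups is compared, one wants to know whether it differs and on which part of the record. That part is seldom specified in advance.

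Consider $k$ independent samples of $p$-dimensional vectors and the hypothesis
$$H_0:\Sigma_1=\dots=\Sigma_k.\tag{1}$$
The test of Bartlett (1937) treats $p=1$, and the $M$ test of Box (1949) needs more observations than coordinates. Schott (2007) and Srivastava and Yanagihara (2010) used traces to allow large $p$ for normal data. For stationary coordinates, Qayed and Han (2020) replaced each determinant in Box's statistic by the sample variance of the sum of the coordinates. After scaling, this variance is nearly chi-square for large $p$, even for a small non-normal sample. They also proposed applying their statistic $L_k$ to blocks, chosen by the user, to find where (1) fails. We ask: *how large is $L_k$ under $H_0$ if the block is chosen after seeing the data?*

For means with known variance, the analogous problem was solved by Siegmund and Venkatraman (1995) for normal data and by Kabluchko and Wang (2014) for broad classes of light-tailed data. Those maxima come from unusually large sums. Here the maximum comes from a block on which the $n$ replicates of one group have almost equal sums. Such a block is a near self-intersection of a walk in $\mathbb R^{n-1}$. Dimension four is critical for self-intersections (Dvoretzky, Erdős and Kakutani 1950), so five replicates are critical for the test. To our knowledge, limit laws for this maximum are new even for independent normal coordinates.

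The closest probabilistic work concerns lattice walks. Erdős and Taylor (1960) and Lawler (1982, 1991) estimated intersection probabilities. Asselah, Schapira and Sousi (2019) studied the capacity of the range in $\mathbb Z^4$. Asselah, Okada, Schapira and Sousi (2023) proved a law of large numbers for the Minkowski sum of two ranges in higher dimensions. We use the double-sum scheme of Pickands (1969), as Kabluchko and Wang do. At the critical dimension we adapt Lawler's first-hit method to a range of radii where a crossover occurs. The form of that crossover is familiar from renormalization arguments; see Aizenman (1985).

Section 2 defines the model and the scan. Section 3 states the results, Section 4 gives critical values, and Section 5 concludes. All proofs are in the Appendix.

## 2 The linear G-stationary process and the scan of the modified M test

Qayed and Han call $X_j=G(\dots,\varepsilon_{j-1},\varepsilon_j,\varepsilon_{j+1},\dots)$, with i.i.d. $\varepsilon_j$, *G-stationary* if it meets the conditions of the strong invariance principle of Berkes, Liu and Wu (2014, Theorem 2.1). A full scan also needs some smoothness, since finite-valued data give zero sample variances on short blocks. We use the following subclass.

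**Condition (L).** For $1\le i\le k$,
$$X^{(i)}_j=\sum_{m\ge0}\beta^{(i)}_m\varepsilon^{(i)}_{j-m}.$$
The coefficients decay geometrically, and $\sum_m\beta^{(i)}_mz^m\ne0$ for $|z|=1$. The innovations are i.i.d. with mean zero, variance one, a bounded density and moments of all orders.

This includes AR(1) models with normal, uniform or centered exponential innovations. The innovation law may differ between groups. Under $H_0$, the long-run variance $\sigma^2=(\sum_m\beta_m^{(i)})^2>0$ is common to all groups.

Each group supplies $n\ge2$ independent replicates $(X^{(i)}_{jl})_{j\le p}$, $1\le l\le n$, with sample covariance matrix $S_i$. Put $\nu=n-1$. A *window* is an integer interval $w=(a,b]\subset(0,p]$ of length $|w|=b-a\ge1$. With $\mathbf y_w$ its indicator vector and $\hat S_i(w)=\mathbf y_wS_i\mathbf y_w^\top$, define
$$L_k(w)=k\nu\log\Big(\frac1k\sum_i\hat S_i(w)\Big)-\nu\sum_i\log\hat S_i(w),\qquad L_k^*=\max_wL_k(w).\tag{2}$$

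Let $\Pi$ be a $\nu\times n$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. Set
$$Z^{(i)}(w)=\sigma^{-1}\Pi\Big(\sum_{j\in w}X^{(i)}_{jl}\Big)_{l\le n},\qquad R_i(w)=|Z^{(i)}(w)|.$$
Since $\nu\hat S_i=\sigma^2R_i^2$,
$$L_k(w)=2\nu\log T(w)-k\nu\log k,\qquad T=\frac{(R_1^2+\dots+R_k^2)^{k/2}}{R_1\cdots R_k}.\tag{3}$$
The superscript $(-i)$ denotes all groups except $i$. For $z\in(\mathbb R^\nu\setminus\{0\})^{k-1}$, put
$$\psi(z)=\frac{|z|^k}{|z_1|\cdots|z_{k-1}|}.$$
This function is homogeneous of degree one.

Two further objects enter the limits. First, let $\mathbb B^{(i)}$ be independent standard Brownian motions in $\mathbb R^\nu$. For $\nu\le3$, the measures
$$\alpha_{i,\epsilon}(ds,dt)=\epsilon^{-\nu}1\{|\mathbb B^{(i)}_t-\mathbb B^{(i)}_s|\le\epsilon\}\,ds\,dt,\qquad 0\le s<t\le1,$$
converge vaguely in probability as $\epsilon\to0$. The limit $\alpha_i$ is a multiple of the self-intersection local time (Rosen 1983). Put
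$$\Lambda=\sum_{i=1}^k\int\psi\big(\mathbb B^{(-i)}_t-\mathbb B^{(-i)}_s\big)^\nu\,\alpha_i(ds,dt).\tag{4}$$

Second, let $Z_t=Z^{(i)}((0,t])$, let $Z'$ be an independent copy, and write $B(z,\rho)$ for a closed ball. Put
$$V^{(i)}_h(\rho)=E\operatorname{vol}\bigcup_{0\le s,t<h}B(Z_t-Z'_s,\rho).$$
For $\nu\ge5$, define
$$\mathcal V_i(\rho)=\lim_{h\to\infty}h^{-2}V^{(i)}_h(\rho),\qquad H_i=\int_0^\infty\mathcal V_i(\rho)\rho^{1-\nu}\,d\rho.\tag{5}$$
Lemma A.3 shows that the limit exists and that $0<H_i<\infty$.

## 3 Main results

Throughout, $k\ge2$ and $n$ are fixed and $p\to\infty$. Except in Proposition 3.1, we assume (L) and $H_0$. Define
$$\ell_p=\begin{cases}p,&n\le4,\\ p/\log p,&n=5,\\ p^{2/(n-3)},&n\ge6,\end{cases}\qquad b_p=2\log(p\ell_p)-k\nu\log k.$$

**Theorem 3.1.** *Let $n=4$, or let $k=2$ and $n\in\{2,3\}$. Then $0<\Lambda<\infty$ a.s., and for every real $\tau$,*
$$P(L_k^*-b_p\le\tau)\to E\exp(-\Lambda e^{-\tau/2}).$$

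**Theorem 3.2.** *Let $n=5$. For every real $\tau$,*
$$P(L_k^*-b_p\le\tau)\to\exp\Big(-\frac{\pi k\,(2k-2)!}{4\,(k-2)!}\,e^{-\tau/4}\Big).$$

**Example 1.** Let $k=2$ and $n=5$. Let $F^*$ be the largest of the ratios $\hat S_1(w)/\hat S_2(w)$ and $\hat S_2(w)/\hat S_1(w)$ over all windows. Since $\max_wT(w)=\sqrt{F^*}+1/\sqrt{F^*}$,
$$P\Big(F^*\le\frac{z\,p}{\sqrt{\log p}}\Big)\to e^{-\pi/z},\qquad z>0.$$

**Theorem 3.3.** *Let $n\ge6$. For every real $\tau$,*
$$P(L_k^*-b_p\le\tau)\to\exp\Big(-\frac{\Gamma(k\nu/2-1)\sum_iH_i}{\pi^{\nu/2}(k-2)!\,\Gamma(\nu/2)^{k-1}}\,e^{-(\nu-2)\tau/(2\nu)}\Big).$$
*This limit is not distribution-free: even when $\Sigma_i=I$, the innovation law can make $H_i$ arbitrarily small.*

**Corollary 3.1.** *For all $k,n\ge2$, in probability,*
$$\frac{L_k^*}{\log p}\to\begin{cases}4,&n\le5,\\ 2(n-1)/(n-3),&n\ge5.\end{cases}$$
*In the cases of Theorems 3.1–3.3, a maximizing window $\hat w$ satisfies $\log(|\hat w|/\ell_p)=O_P(1)$.*

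**Remark 3.1.** At the maximizing window, the smallest $R_i$ has order $p^{1/2-2/\nu}$, $(\log p)^{-1/4}$ and $1$ in the three regimes. All three are below the error of a strong approximation. The universality in Theorems 3.1 and 3.2 therefore does not follow from the coupling used by Qayed and Han.

The threshold at five also appears for general G-stationary processes when only long windows are scanned.

**Proposition 3.1.** *Let the processes be G-stationary with common $\sigma^2>0$, and let $0<\delta<1$. If $n\ge5$, then $\max_{|w|\ge\delta p}L_k(w)$ converges in distribution to a finite limit whose law depends only on $k,n,\delta$. If $n\le4$, it is not bounded in probability.*

## 4 Numerical illustration

With five replicates, Theorem 3.2 gives a test of asymptotic level $0.05$ that needs no nuisance estimate. It rejects when
$$L_k^*>4\log p-2\log\log p+d_k.$$

**Table 1.** Constants of the scan test for $n=5$.

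| $k$ | Constant in Theorem 3.2 | $d_k$ |
|---|---|---|
| 2 | $\pi$ | 10.91 |
| 3 | $18\pi$ | 14.84 |
| 4 | $360\pi$ | 17.82 |

These values come from the limit law, not from simulation. The proof has logarithmic error terms, so convergence may be slow.

## 5 Concluding remarks

On one long block, the modified $M$ test is insensitive to non-normality for every fixed $n$. After maximization over blocks, it keeps this property with four or five replicates and loses it with six or more. For two populations it also keeps the property with two or three replicates.

For $k\ge3$ and $n\le3$, we prove only $L_k^*=4\log p+O_P(\log\log p)$. We have not treated unequal sample sizes or the full scan of nonlinear processes.

## 6 Appendix

### A.1. Preliminaries

Constants $c,C$ may depend on the laws of the processes and on fixed parameters, but not on $p$. Let $\omega_\nu$ be the volume of the unit ball. By scaling, changing signs and shifting the innovations, assume $\sigma=\sum_m\beta_m=1$ and $\beta_0\ne0$. We omit the group index when possible.

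Let $\boldsymbol\varepsilon_j\in\mathbb R^n$ collect the innovations of the replicates. The Beveridge–Nelson decomposition (see Phillips and Solo 1992) is
$$Z_t=W_t+U_t-U_0,\qquad W_t=\sum_{j=1}^t\Pi\boldsymbol\varepsilon_j,\qquad U_t=-\sum_{m\ge0}\Big(\sum_{l>m}\beta_l\Big)\Pi\boldsymbol\varepsilon_{t-m}.$$
We truncate $U_t$ to $m<m_p=\lceil\log^2p\rceil$, and justify this below. The truncated processes satisfy (L) uniformly for large $p$.

For a fixed number of windows, the vectors $Z(w_l)$ have joint covariance $\mathbf C\otimes I_\nu$. Let $\mathbf G=(|w_l\cap w_m|)$ be the Gram matrix of their indicators. The spectral density is bounded below and the covariances decay geometrically, so
$$\mathbf C\ge c\mathbf G,\qquad \mathbf C=\mathbf G+O(1).\tag{A.1}$$
The inequalities of Doob and Rosenthal give, for every $q\ge2$,
$$E\max_{t\le h}|Z_t|^q\le C_qh^{q/2}.\tag{A.2}$$

**Lemma A.1.** *Let $Y=\sum_jv_j\varepsilon_j\in\mathbb R^d$ be a finite combination of independent innovations, with nonsingular covariance $D$.*

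*(a) Its density is at most $C^d(\det D)^{-1/2}$.*

*(b) For fixed $d$, the density of $D^{-1/2}Y$ tends uniformly to the standard normal density as $\delta=\max_j|D^{-1/2}v_j|\to0$.*

*Proof.* Take $D=I$. Rudelson and Vershynin (2015, Theorem 1.1) show that if independent coordinates have densities bounded by $K$, then every $d$-dimensional orthogonal projection has density at most $(CK)^d$. This gives (a), which extends to infinite sums by weak convergence.

For (b), the characteristic function $\varphi$ of an innovation is in $L^2$ and satisfies $|\varphi(t)|\le e^{-c\min(t^2,1)}$. Hence $\int|\varphi|^q\le Cq^{-1/2}$ for $q\ge2$. The geometric Brascamp–Lieb inequality (Ball 1989) states that, if $\sum_jv_jv_j^\top=I$ and $f_j\ge0$, then
$$\int\prod_jf_j(\langle u,v_j/|v_j|\rangle)^{|v_j|^2}du\le\prod_j\Big(\int f_j\Big)^{|v_j|^2}.$$
Take $f_j(t)=|\varphi(|v_j|t)|^{1/(2|v_j|^2)}$. For $\delta\le1/2$ this gives $\int|\varphi_Y|^{1/2}\le C^d$. Also $|\varphi_Y(u)|\le e^{-c\min(|u|^2,\delta^{-2})}$. Thus $\int_{|u|>K}|\varphi_Y|\le C^de^{-cK^2/2}$ once $\delta\le1/K$. The central limit theorem and Fourier inversion finish the proof. ∎

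Write $\|w-w'\|=|a-a'|+|b-b'|$. Two windows satisfy $\det\mathbf G\ge\frac12\min(|w|,|w'|)\,|w\triangle w'|$. Lemma A.1 therefore gives
$$P(R_i(w)\le\rho)\le C\rho^\nu|w|^{-\nu/2}.\tag{A.3}$$
For distinct windows with lengths comparable to $\ell$ and $\|w-w'\|=O(\ell)$, it also gives
$$P(R_i(w)\le\rho,\ R_i(w')\le\rho)\le C\rho^{2\nu}(\ell\,\|w-w'\|)^{-\nu/2}.\tag{A.4}$$

By (A.3), all $R_i(w)$ exceed $p^{-3}$ with probability tending to one. Truncation changes them by $O_P(p^{-10})$, uniformly in $w$. It thus changes $\log T(w)$ by $o_P(1)$ uniformly, and we may work with the truncated processes. The constants (5) always refer to the original ones.

A *cell* of side $h$ is a family $\mathcal C=\{(a+s,b+t]:0\le s,t<h\}$ with $a,b\in h\mathbb Z$. Its *corner* is $w_0=(a,b]$.

**Lemma A.2.** *Let $\ell=|w_0|\ge2(h+m_p)$. Then*
$$P(\min_{\mathcal C}R_i\le\rho)\le C\ell^{-\nu/2}V_h(\rho).$$
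*If $(h+m_p)/\ell\to0$, then, uniformly for bounded $\rho$,*
$$P(\min_{\mathcal C}R_i\le\rho)=(2\pi\ell)^{-\nu/2}\big(V_h(\rho)+o(h^2\rho^\nu)\big).$$

*Proof.* Put $\Xi=W_{b-m_p}-W_{a+h}$, $Y=Z(w_0)-\Xi$, and
$$\mathcal S=\bigcup_{s,t<h}B\big(Z((b,b+t])-Z((a,a+s]),\rho\big).$$
The two end paths are independent, so $E\operatorname{vol}\mathcal S=V_h(\rho)$. The event is $\{\Xi\in-Y-\mathcal S\}$, and $\Xi$ is independent of $(Y,\mathcal S)$. Lemma A.1(a) gives the first claim.

In the second case, $-Y-\mathcal S$ has volume at most $h^2\omega_\nu\rho^\nu$ and lies within $o_P(\sqrt\ell)$ of the origin. Apply Lemma A.1(b) to $\Xi$. ∎

### A.2. The volume $V_h$

Put $g=\omega_\nu\rho^\nu$.

**Lemma A.3.**

*(a) We have $V_h(\rho)\le\min\{h^2g,\ C(\rho+\sqrt h)^\nu\}$. If $\nu\ge5$, then $\mathcal V=\inf_hh^{-2}V_h$ and $0<H<\infty$.*

*(b) If $\nu=4$, then $V_h(h^{1/3})\le Ch^2/\log h$ for large $h$.*

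*(c) If $\nu=4$ and $h\to\infty$, then, uniformly while $\mu=\frac14\rho^4\log h$ stays bounded,*
$$V_h(\rho)=h^2g\Big(\frac1{1+\mu}+o(1)\Big).$$

*Proof of (a).* The upper bounds follow from a union bound and (A.2). Stationarity gives $V_{h'}\le\lceil h'/h\rceil^2V_h$, so the limit in (5) exists and equals the infimum. Taking $h=1$ and $h=\lceil\rho^2\rceil$ gives $\mathcal V(\rho)\le C\min(\rho^\nu,\rho^{\nu-4})$. Hence $H<\infty$.

Let $N(z)$ count the balls that cover $z$. Then $\int N=h^2g$, and Lemma A.1(a) gives
$$E\int N^2\le h^2g\Big(1+C\rho^\nu\sum_{j\ge1}j^{1-\nu/2}\Big).$$
The series converges, so $\mathcal V(\rho)>0$ by Cauchy–Schwarz.

*Proof of (b).* We use the two-parameter martingale method, as in Khoshnevisan and Shi (1999). Outside an event of probability $O(h^{-2})$, all $|U_t|$ and $|U'_t|$ with $t<h$ are at most $h^{1/3}$. The exceptional event contributes $O(h^{4/3})$. We may therefore replace $Z,Z'$ by $W,W'$ and the radius by $r=5h^{1/3}$.

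Let $J(z)$ count the pairs $0\le s,t<2h$ with $|W_t-W'_s-z|\le2r$. If $|W_t-W_s'-z|\le r$ for some $s,t<h$, then Lemma A.1(b) gives
$$E[J(z)\mid W_{\le t},W'_{\le s}]\ge\sum_{s',t'<h}P(|W_{t'}-W'_{s'}|\le r)\ge cr^4\log h.$$
By Cairoli's inequality, which is Doob's $L^2$ inequality applied in each index, the supremum of the left side has second moment at most $16EJ(z)^2$. Lemma A.1(a) gives $\int EJ(z)^2dz\le Ch^2r^8\log h$. Apply Markov's inequality and integrate over $z$.

*Proof of (c).* Order the indices $(s,t)$ by $t$ and then by $s$, and put $D_{(s,t)}=Z_t-Z_s'$. Fix $e_0=(s_0,t_0)$ and $|\xi|\le\rho$. Let $I$ indicate that no earlier ball covers $D_{e_0}+\xi$, and let $N$ count the later balls that cover it.

The indicator $I$ is measurable with respect to $\mathcal F=\sigma(Z',\boldsymbol\varepsilon_j:j\le t_0)$. Put $\bar N=E[N\mid\mathcal F]$. Assigning each point to the first ball that covers it gives
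$$V_h=\sum_{e_0}\int_{B(0,\rho)}EI\,d\xi,\qquad h^2g=\sum_{e_0}\int_{B(0,\rho)}E[I(1+\bar N)]\,d\xi.$$
Consequently
$$|h^2g-(1+\mu)V_h|\le\sum_{e_0}\int_{B(0,\rho)}E|\bar N-\mu|\,d\xi.\tag{A.5}$$
We always have $E\bar N\le Cg\log h=O(1)$. It thus suffices to show $E|\bar N-\mu|\to0$, uniformly for $e_0$ at distance at least $h/\log h$ from the boundary of the square.

For an offset $e=(s,t)$, put $|e|=|s|+t$ and $\Delta_e=D_{e_0+e}-D_{e_0}$. Offsets with $t=0$ contribute $O(g)=o(1)$ to $EN$, and we discard them. There are $2j-1$ offsets with $t\ge1$ and $|e|=j$. Since $g=\pi^2\rho^4/2$, Lemma A.1 gives
$$E\bar N=g\sum_e(2\pi|e|)^{-2}+o(1)=\mu+o(1).$$

Let $\tilde\Delta$ be obtained by resampling the innovations of $Z$ after $t_0$. Then
$$E\bar N^2=\sum_{e,e'}P(|\Delta_e-\xi|\le\rho,\ |\tilde\Delta_{e'}-\xi|\le\rho).$$
The covariance of this pair satisfies (A.1), where $\mathbf G$ has diagonal $|e|,|e'|$ and off-diagonal entry $(|s|+|s'|-|s-s'|)/2$. For the lower bound, note that the two sets of future innovations are independent, and the first contributes variance $\sum_{j<t}(\beta_0+\dots+\beta_j)^2\ge ct$. Thus, for $|e|\le|e'|$,
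$$\det\mathbf G\ge\tfrac12|e|\,(t+t'+|s-s'|).$$

Fix a large $K$. Pairs with $|e|\le|e'|\le K|e|$ contribute at most
$$Cg^2\sum_e|e|^{-2}\log\frac{(K+2)|e|}{t}\le C_Kg^2\log h=o(1).$$
If $|e'|>K|e|$, then $\det\mathbf G\ge(1-1/K)|e||e'|$. Among these pairs, those with $|e|\le K$ again contribute at most $C_Kg^2\log h$. For the others, Lemma A.1(b) bounds the probability by
$$(1+\delta_K)\,g^2(2\pi|e|)^{-2}(2\pi|e'|)^{-2},$$
where $\delta_K\to0$ as $K\to\infty$. The case $|e'|\le|e|$ is symmetric. Hence $E\bar N^2\le\mu^2+o(1)$, and (A.5) proves (c). ∎

### A.3. Localization

Fix $x>0$. Put $y=x(p\ell_p)^{1/\nu}$ and $T^*=\max_wT(w)$. By (3),
$$\{L_k^*-b_p\le\tau\}=\{T^*\le y\}\quad\text{when }x=e^{\tau/(2\nu)}.$$
Call $w$ an *exceedance* if $T(w)>y$. Call it *$A$-regular* if $|w|/\ell_p$ and all but the smallest of the numbers $R_i(w)/\sqrt{|w|}$ lie in $[1/A,A]$.

**Lemma A.4.** *If $n\ge4$ or $k=2$, then*
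$$\epsilon(A):=\limsup_pP(\text{some exceedance is not $A$-regular})\to0\quad\text{as }A\to\infty.$$

*Proof.* It suffices to treat the ordering $R_1\le\dots\le R_k$. Give each exceedance a type $(\ell,K,u_2,\dots,u_k)$, whose entries are powers of two determined as follows:

- $\ell\le|w|<2\ell$;
- $K\ge1$ is minimal with $R_k\le K\sqrt\ell$;
- $u_i/2<R_i/(K\sqrt\ell)\le u_i$ for $i\ge2$.

Put $\lambda=\ell/\ell_p$ and $v=u_2\cdots u_k\le u_2\le1$. By (3),
$$R_1\le u_1K\sqrt\ell,\qquad u_1:=\min\{u_2,\ C/(vy)\}.$$
Let $P_0$ be the probability that an exceedance of this type exists.

For one window, independence of the groups and (A.3) give the bound $\prod_iC(u_iK)^\nu$. If $K>1$, then $u_k=1$, and (A.2) lets us replace the last factor by $C_qK^{-q}$ for any $q$. There are at most $p\ell$ windows, so
$$P_0\le CK^{-2}p\ell\,(u_1v)^\nu\le CK^{-2}p\ell\min(v,1/y)^\nu.\tag{A.6}$$
Summing over types gives, for all $k,n$ and $y\ge2$, with $C$ independent of $y$,
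$$P(\text{some exceedance has length at most }\ell_0)\le Cp\ell_0y^{-\nu}(\log y)^{k-1}.\tag{A.7}$$
We may therefore assume $\lambda\ge(\log p)^{-k}$, so that $\ell/m_p\to\infty$.

For $u\in[u_1,u_2]$, cover the windows by $O(p\ell/h^2)$ cells of side $h=\max(1,\lfloor u^2\ell/8\rfloor)$. By Lemmas A.2 and A.3(a), the one-window factors remain valid for a whole cell, with $u$ in place of $u_1$. So does the factor $C_qK^{-q}$, by (A.2). Hence
$$P_0\le CK^{-2}(p/\ell)\,u^{\nu-4}v^\nu.\tag{A.8}$$

We claim that
$$P_0\le CK^{-1}v/\lambda.\tag{A.9}$$

- If $\nu\ge5$, take $u=u_1$ in (A.8) and use $py^{4-\nu}=O(\ell_p)$.
- If $\nu=3$, take $u=u_2$.
- If $k=2$ and $\nu\le3$, then $R_1\le2R_2/y$. We may thus use $u_1=2v/y$ in the first bound of (A.6). This gives the claim because $\lambda\le1$.
- If $\nu=4$, then (A.8) suffices when $v\le1/\log p$ or $K\ge\log p$. Otherwise take $u=u_2$. Then $h\ge\sqrt p$ and $R_1\le C\log^3p\le h^{1/3}$. Lemma A.3(b) bounds the factor of group 1 by $Ch^2/(\ell^2\log p)$, so $P_0\le CK^{-2}v^4/\lambda$.

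Combining (A.6) and (A.9) yields
$$P_0\le CK^{-1}\min(\lambda,v/\lambda)\le CK^{-1}v^{1/3}\min(\lambda,1/\lambda)^{1/3}.$$
The sum over types is a product of convergent geometric series. A window that is not $A$-regular has $\max(\lambda,1/\lambda,K,1/v)>A/4$. Such types form a tail of this sum that vanishes as $A\to\infty$. ∎

We will use two consequences of (3). For every $i$ and $w$,
$$T(w)\ge\psi(Z^{(-i)}(w))/R_i(w).\tag{A.10}$$
For an $A$-regular exceedance whose smallest radius is $R_i$, we have $R_i\le C_A\sqrt{|w|}/y$. The ratio of the two sides of (A.10) is then $1+O(y^{-2})$.

### A.4. Proof of Theorem 3.1

Let $f(\lambda,z)$ be continuous and compactly supported in $(0,1]\times(\mathbb R^\nu\setminus\{0\})^{k-1}$, with $0\le f(\lambda,z)\le\psi(z)$. Call $(i,w)$ a *hit* if
$$R_i(w)/\sqrt p<f\big(|w|/p,\ Z^{(-i)}(w)/\sqrt p\big)/y.$$
Let $N$ be the number of hits. Define $\Lambda_f$ by (4), with $f(t-s,\cdot)$ in place of $\psi$. We show that $N$ converges to a Poisson variable with random mean $x^{-\nu}\Lambda_f$.

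*Step 1: moment bounds.* A hit has length at least $\delta p$ for some fixed $\delta>0$. It also has $R_i\le\rho_1$, where $\rho_1^\nu=Cp^{\nu/2-2}$. Every such window contains one of a bounded number of grid points. Fix one grid point and one group.

Take $l$ windows through this point with linearly independent indicators. Then $\mathbf G\ge c_lI$. Indeed, keeping one coordinate for each membership pattern gives a smaller nonsingular Gram matrix from a finite list.

Split $\mathbf G=\mathbf G'+\mathbf G''$ at the grid point. Then
$$\det\mathbf G\ge c_l\{\det(\mathbf G'+I)\det(\mathbf G''+I)\}^{1/2}\ge c_l\prod_{m=1}^{2l}(1+d_m)^{1/2},\tag{A.11}$$
where the $d_m$ are the successive gaps between endpoints, measured outward on both sides. The last inequality follows by writing each determinant as a product of conditional variances.

By Lemma A.1(a), the expected number of such tuples with all radii at most $\rho_1$ is bounded by
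$$C_l\rho_1^{\nu l}\Big(\sum_{d\le p}(1+d)^{-\nu/4}\Big)^{2l}\le C_l'.$$
In an arbitrary $j$-tuple, every endpoint is an endpoint of a maximal independent subfamily. Each such subfamily thus has a bounded number of extensions. It follows that $\sup_pEN^j<\infty$ for each $j$.

For Brownian motion, the same splitting gives $\det\mathbf G\ge\prod_md_m^{1/2}$. The integral of $(\det\mathbf G)^{-\nu/2}$ over $j$ intervals through a point is then at most $C^j(j!)^2$. Hence
$$\|\alpha_{i,\epsilon}(t-s\ge\delta)\|_j\le Cj^2\quad\text{uniformly in }\epsilon.\tag{A.12}$$
By Fatou's lemma, $(\det\mathbf G)^{-\nu/2}$ is integrable over all $j$-tuples of intervals of length at least $\delta$.

*Step 2: limits of factorial moments.* Take labels $\mathbf i=(i_1,\dots,i_j)$ and intervals $(s_m,t_m]$ with $2j$ distinct endpoints. The increments $z_m^{(i)}$ of the $k$ Brownian motions have a joint density $\gamma$. Put
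$$\Phi_{\mathbf i}=\omega_\nu^j\int_{\{z_m^{(i_m)}=0,\ m\le j\}}\gamma(z)\prod_mf(t_m-s_m,z_m^{(-i_m)})^\nu\,dz.$$
Replace $\alpha_i$ by $\alpha_{i,\epsilon}$ in $\Lambda_f$ and expand the $j$th moment. The integrand tends to $\Phi_{\mathbf i}$. It is dominated by $C\prod_i(\det\mathbf G_i)^{-\nu/2}$, where $\mathbf G_i$ belongs to the intervals labelled $i$. Step 1 therefore gives
$$E\Lambda_f^j=\sum_{\mathbf i}\int\Phi_{\mathbf i}.$$

Now take $0<\eta<\delta$ and $j$ windows whose endpoints are at least $\eta p$ apart. By Lemma A.1(b), the probability that all are hits with labels $\mathbf i$ is
$$x^{-j\nu}p^{-2j}(\Phi_{\mathbf i}+o(1)),$$
uniformly. Summing over these tuples gives a Riemann sum.

The other tuples of distinct hits contribute at most $(EN^{2j})^{1/2}P(\mathcal B)^{1/2}$, where $\mathcal B$ is the event that two distinct hits have endpoints within $\eta p$. Use (A.4) within a group and independence between groups. Splitting the sum at $\|w-w'\|=\sqrt\eta\,p$ gives $P(\mathcal B)\le C\eta^{1/4}+o(1)$. Letting $\eta\to0$ yields
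$$E[N(N-1)\cdots(N-j+1)]\to x^{-j\nu}E\Lambda_f^j.$$

By (A.12), the corresponding mixed Poisson law has moments $M_j\le(Cj^2)^j$. Carleman's condition on the half-line, $\sum_jM_j^{-1/(2j)}=\infty$, holds. Consequently
$$P(N=0)\to E\exp(-x^{-\nu}\Lambda_f).$$

*Step 3: removal of the truncation.* By (A.10), every hit is an exceedance. Conversely, fix $x'<x$ and choose $f=\psi$ on a sufficiently large compact set. For large $p$, every $A$-regular exceedance at level $x$ gives a hit at level $x'$. Thus every limit point of $P(T^*\le y)$ lies between
$$Ee^{-(x')^{-\nu}\Lambda_f}-\epsilon(A)\quad\text{and}\quad Ee^{-x^{-\nu}\Lambda_f}.\tag{A.13}$$
By independence, the other groups' increments are nonzero at $\alpha_i$-almost every point. Hence $\Lambda_f\uparrow\Lambda$ as $f\uparrow\psi$. Letting $f\uparrow\psi$, $A\to\infty$ and $x'\uparrow x$ proves the limit formula.

For $x\ge1$, the quantity $\epsilon(A)$ is at most its value at $x=1$. Take $x'=x/2\to\infty$ in the lower bound of (A.13), with $A$ and $f$ fixed, and then let $A\to\infty$. This shows $\Lambda<\infty$ a.s.

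Finally, the contributions to $\Lambda$ from intervals inside $[0,\frac12]$ and inside $[\frac12,1]$ are independent copies of $\Lambda/4$. Thus $P(\Lambda=0)\le P(\Lambda=0)^2$. Since $E\Lambda>0$, we get $\Lambda>0$ a.s. ∎

### A.5. Proof of Theorems 3.2 and 3.3

Use cells of side $h=\lfloor p/\log^3p\rfloor$ if $\nu=4$. If $\nu\ge5$, take $h$ fixed and let it tend to infinity after $p$.

Let $\mathcal K_A=\{z:1/A\le|z_j|\le A\text{ for all }j\}$. For each cell with corner $w_0\subset(0,p]$ and $|w_0|/\ell_p\in[1/A,A]$, define
$$E_{\mathcal C,i}=\Big\{Z^{(-i)}(w_0)/\sqrt{|w_0|}\in\mathcal K_A,\quad \min_{\mathcal C}R_i\le\psi(Z^{(-i)}(w_0))/y\Big\}.$$
Let $E(A,x)$ be the union of these events.

The event $E_{\mathcal C,i}$ forces $R_i(w)\le\rho_1:=C\sqrt{\ell_p}/y$ for some $w\in\mathcal C$. For each $w$ this has probability $O(1/(p\ell_p))$. In particular, cells that extend beyond $p$ contribute $O(h/p)$.

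By (A.2) with large $q$, all increments over at most $h$ steps are $o_P(\sqrt{\ell_p})$, uniformly. Fix $x'<x<x''$. By (A.10) and the observation following it, outside an event of vanishing probability,
$$E(A,x'')\subset\{T^*>y\},\qquad\{\text{an $A$-regular exceedance exists}\}\subset E(2A,x').\tag{A.14}$$

*Poisson approximation.* We use Theorem 1 of Arratia, Goldstein and Gordon (1989). Suppose each event $E_\alpha$ is independent of the family of events outside its neighborhood, and let $\Theta=\sum_\alpha P(E_\alpha)$. Then
$$|P(\text{no event occurs})-e^{-\Theta}|\le B_1+B_2.$$
Here $B_1$ sums $P(E_\alpha)P(E_\beta)$ over neighboring pairs, including $\alpha=\beta$. The term $B_2$ sums $P(E_\alpha\cap E_\beta)$ over distinct neighboring pairs.

Call two of our events neighbors if the left endpoints of their corners differ by at most $2A\ell_p$. The required independence holds by finite memory. There are $O(p\ell_p)$ relevant windows, each with $O(\ell_p^2)$ neighboring windows. Hence $B_1$, and the part of $B_2$ involving different groups, are $O(\ell_p/p)=o(1)$.

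Let $d(w)\ge1$ be the distance from $w$ to the complement of its cell. By (A.4), the rest of $B_2$ is at most a constant times the average over $w$ of
$$\rho_1^\nu\sum_{d(w)\le j\le C\ell_p}j^{1-\nu/2}.$$
Each value of $d(w)$ has frequency at most $4/h$, and $d(w)\le h$. For $\nu\ge5$ we have $\rho_1=O(1)$, so the average is $O(h^{-1/2})$. For $\nu=4$ we have $\rho_1^4=O(1/\log p)$, so the average is
$$O\Big(\frac{1+\log(\ell_p/h)}{\log p}\Big)=o(1).$$

*The intensity.* Let $\zeta$ be standard normal in $(\mathbb R^\nu)^{k-1}$. The vector $(|\zeta_j|^2/|\zeta|^2)_j$ is Dirichlet with parameters $\nu/2$ and is independent of $|\zeta|$. Therefore
$$E\psi(\zeta)^{\nu-2}=\frac{2^{\nu/2-1}\Gamma(k\nu/2-1)}{(k-2)!\,\Gamma(\nu/2)^{k-1}}.\tag{A.15}$$

There are $(1+o(1))p/h$ cells for each admissible corner length $\lambda\ell_p\in h\mathbb Z$. To compute $P(E_{\mathcal C,i})$, condition on the other groups and use Lemma A.2. The error terms sum to $o(1)$. Then apply the central limit theorem to $Z^{(-i)}(w_0)/\sqrt{|w_0|}$.

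For $\nu=4$, Lemma A.3(c) and $\log h\sim\log p$ give
$$\Theta\to\frac k8\int_{1/A}^AE\left[\frac{\psi(\zeta)^4x^{-4}}{1+\lambda^2\psi(\zeta)^4/(4x^4)};\ \zeta\in\mathcal K_A\right]d\lambda.$$
As $A\to\infty$, this increases to
$$\frac{\pi k}{8}x^{-2}E\psi(\zeta)^2=\frac{\pi k(2k-2)!}{4(k-2)!}\,x^{-2}.$$

For $\nu\ge5$, we have $y=x\sqrt{\ell_p}$ and $p\ell_p^{1-\nu/2}=1$. For fixed $h$, the volumes of the truncated process converge locally uniformly to those of the original process. Hence
$$\Theta\to\sum_i\int_{1/A}^A(2\pi\lambda)^{-\nu/2}E\big[h^{-2}V_h^{(i)}(\sqrt\lambda\,\psi(\zeta)/x);\ \zeta\in\mathcal K_A\big]\,d\lambda.$$
Let $h\to\infty$ and then $A\to\infty$. The substitution $\rho=\sqrt\lambda\,\psi(\zeta)/x$ turns the limit into
$$2(2\pi)^{-\nu/2}x^{2-\nu}E\psi(\zeta)^{\nu-2}\sum_iH_i.$$
Both limits are continuous in $x$. Lemma A.4, (A.14) and (A.15) now give the two limit formulas.

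*Dependence on the innovation law.* Let $\nu\ge5$ and $X_j=\varepsilon_j$. Take $\varepsilon_j$ to be $N(0,s^2)$ with probability $1-\eta$, where $0<s<1$. Otherwise take it centered normal, with variance chosen so that $E\varepsilon_j^2=1$.

For $h\ge1/\eta$, Rosenthal's inequality gives (A.2) uniformly in $s$ and $\eta$. Thus $\mathcal V(\rho)\le C\rho^{\nu-4}$ for $\rho\ge\eta^{-1/2}$, and these radii contribute $O(\eta)$ to $H$.

For smaller radii, use $\mathcal V\le h^{-2}V_h$ with $h=\lceil1/\eta\rceil$. At $s=0$, each path visits a bounded expected number of points by time $h$. Hence $\limsup_{s\to0}V_h(\rho)\le C\rho^\nu$. By dominated convergence, these radii also contribute $O(\eta)$ for small $s$. So $H$ can be arbitrarily small, while it is positive for every admissible law. ∎

### A.6. Proof of Corollary 3.1 and Proposition 3.1

In the cases covered by the theorems, $L_k^*-b_p=O_P(1)$, which gives the growth rate. For small $x$, a maximizing window is an exceedance with limiting probability close to one. Lemma A.4 then gives the claim about its length.

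Now let $k\ge3$ and $n\le3$. By concavity of the logarithm, $L_k(w)$ is at least the statistic $L_2(w)$ of the first two groups. Theorem 3.1 thus gives $L_k^*\ge4\log p-O_P(1)$. Applying (A.7) with $\ell_0=p$ and $y^\nu=p^2\log^kp$ gives $L_k^*\le4\log p+O_P(\log\log p)$. This proves the corollary.

For the proposition, use the invariance principle and Skorokhod's representation. We may assume that the rescaled paths converge uniformly, almost surely, to the $\mathbb B^{(i)}$.

If $\nu\ge4$, Brownian motion has no double points (Dvoretzky, Erdős and Kakutani 1950). All increments with $t-s\ge\delta$ are then bounded away from zero. By (3), the maximum converges to its finite Brownian counterpart.

If $\nu\le3$, then $\alpha_1(t-s>\delta)>0$ with positive probability. At $\alpha_1$-almost every point, the first increment vanishes and the others do not. On this event the maximum tends to infinity. ∎
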